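# Sharp Quantitative Statistical Robustness in Distributionally Robust Optimization Models with Moment Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Delage–Ye model of distributionally robust optimization (DRO) builds its ambiguity set from a sample mean, a sample covariance matrix and a convex support set. We study how far the law of its optimal value moves, in the Kantorovich metric, when the data are contaminated. The existing bound rests on a uniform Slater condition which cannot hold in dimension two or higher. Without any Slater condition, we determine the worst-case modulus of robustness for every compact convex support and every sample size N ≥ 3, up to factors depending only on one model parameter and the aspect ratio of the support. The modulus tends to zero if and only if the support is strictly convex. We also prove a Lipschitz bound, uniform in the sample size and the contaminated distribution, under conditions on the true distribution alone.

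**Keywords.** DRO models, moment-type conditions, quantitative statistical robustness, caps of convex bodies

## 1 Introduction

Let $\Xi\subset\mathbb R^k$ be a support set, and let $P\in\mathscr P(\Xi)$ have mean $\mu_P$ and covariance matrix $\Sigma_P$. This paper concerns the problem

$$\text{(DRO-moment)}\qquad \vartheta(P):=\inf_{x\in X}\ \sup_{R\in\mathcal P(P)}\mathbb E_R[f(x,\xi)] \tag{1.1}$$

with the ambiguity set of Delage and Ye [4],

$$\mathcal P(P):=\left\{R\in\mathscr P(\Xi):\begin{array}{l}(\mu_R-\mu_P)(\mu_R-\mu_P)^T\preceq\gamma_1\Sigma_P\\ \mathbb E_R[(\xi-\mu_P)(\xi-\mu_P)^T]\preceq\gamma_2\Sigma_P\end{array}\right\}. \tag{1.2}$$

Here $\gamma_1\ge0$ and $\gamma_2>0$. The first constraint is the usual ellipsoidal constraint on the mean, written so that $\Sigma_P$ may be singular.

In applications one computes $\hat\vartheta_N(\xi^1,\dots,\xi^N):=\vartheta(P_N)$, where $P_N$ is the empirical distribution of the sample. If the data come from a contaminated distribution $Q$ instead of the true distribution $P$, the law of this estimator changes by

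$$\rho_N(P,Q):=\mathsf{dl}_{K}\big(P^{\otimes N}\circ\hat\vartheta_N^{-1},\,Q^{\otimes N}\circ\hat\vartheta_N^{-1}\big),$$

where $\mathsf{dl}_K$ is the Kantorovich metric. The following example describes the closest earlier result.

**Example 1.1 (Xu and Zhang [15])** Suppose that $\Xi$ is compact, that $f$ is Lipschitz continuous, and that the moment system satisfies the Slater condition at every $(\mu,\Sigma)\in\Xi\times\{\xi\xi^T:\xi\in\Xi\}$. Theorem 3.1 of [15] asserts that

$$\rho_N(P,Q)\le C\,\mathsf{dl}_K(P,Q)\quad\text{for all }N\in\mathbb N. \tag{1.3}$$

Strict feasibility of the second constraint in (1.2) forces $\Sigma\succ0$, whereas $\xi\xi^T$ has rank at most one. So the hypothesis never holds when $k\ge2$. When $k=1$ it can hold, for instance with $\Xi=[1,2]$ and $\gamma_1>0$. However, it does not cover the value $\Sigma=0$, which a sample variance can take. For this $\Xi$, (1.3) fails at every Dirac measure $P$, by Theorem 4.2 (iii) below.

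Qualitative robustness in the sense used here was studied for risk measures by Cont et al. [3] and Krätschmer et al. [8]. Guo and Xu [7] introduced bounds of the form (1.3). Wang et al. [14] extended them to Fortet–Mourier metrics, and Chen et al. [2] treated estimators of covariance and precision matrices. These bounds require the estimator to be globally or locally Lipschitz in the data. Stability of moment ambiguity sets was studied by Sun and Xu [12], Zhang et al. [16] and Liu et al. [9] through error bounds under Slater-type conditions. Neither approach handles singular sample covariance matrices in (1.2), at which $\hat\vartheta_N$ can be discontinuous (Example 4.1).

Our contributions are as follows.

- First, we prove a stability estimate for (1.2) which needs no Slater condition and allows singular covariance matrices (Proposition 3.1). It is expressed through the largest diameter $\kappa(h)$ of a cap of $\Xi$ of height $h$.

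- Second, we show that the worst value of $\rho_N(P,Q)$ subject to $\mathsf{dl}_K(P,Q)\le t$ has order
$$\kappa\big(\min\{\sqrt N\,t,\ \sqrt{Dt}\}\big),\qquad D:=\operatorname{diam}(\Xi),$$
for all $N\ge3$ (Theorem 4.1). The upper bound has a dimension-free constant and holds for arbitrarily dependent data, a case left open in [15]. Uniformly in $N$, the sharp order is $t^{1/2}$ for an interval and $t^{1/4}$ for a ball. For a polytope of dimension at least two, there is no decay as $t\to0$.

- Third, we establish (1.3) in every dimension, for all $Q$, with a constant that depends on $P$ (Theorem 4.2). For example, it holds for all $N\ge3$ whenever $P$ has a bounded density. Up to a remainder that is exponentially small in $N$, it holds whenever $\Sigma_P\succ0$. This condition is necessary when $\gamma_1>0$, and the remainder cannot be dropped in general.

Section 2 fixes the setting. Section 3 studies the ambiguity set, and Section 4 proves the robustness theorems. Section 5 concludes.

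We write $\|\cdot\|$ for the Euclidean norm, $\|Z\|_2:=(\mathbb E\|Z\|^2)^{1/2}$ and $s_+:=\max\{s,0\}$. The Hausdorff distance induced by $\mathsf{dl}_K$ is denoted by $\mathbb H$. We use freely that $\mathsf{dl}_K(P,Q)$ is the minimum of $\mathbb E\|\xi-\tilde\xi\|$ over all couplings of $P$ and $Q$.

## 2 Quantitative statistical robustness

Except in Remark 4.1, the following assumption is in force.

**Assumption 2.1** *(a) $\Xi$ is compact and convex with nonempty interior. (b) $X$ is compact, $f$ is continuous, and $f(x,\cdot)$ is $L$-Lipschitz on $\Xi$ for every $x\in X$.*

Convexity of the support is part of the model in [4]. Nonempty interior can be arranged by passing to the affine hull. The set $\mathcal P(P)$ contains $\delta_{\mu_P}$ and has a closed graph in $P$. Hence $\hat\vartheta_N$ is finite and upper semicontinuous, and in particular measurable.

Directly from the definitions,

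$$|\vartheta(P)-\vartheta(Q)|\le L\,\mathbb H(\mathcal P(P),\mathcal P(Q))\le LD. \tag{2.1}$$

Let $(\xi^i,\tilde\xi^i)$, $i=1,\dots,N$, be independent copies of an optimal coupling of $P$ and $Q$. Let $P_N$ and $Q_N$ be the two empirical distributions. Then

$$|\mathbb E\vartheta(P_N)-\mathbb E\vartheta(Q_N)|\le\rho_N(P,Q)\le\mathbb E|\vartheta(P_N)-\vartheta(Q_N)|. \tag{2.2}$$

For fixed $\Xi,\gamma_1,\gamma_2$, we define the *modulus of robustness*

$$\omega_N(t):=\sup\big\{\rho_N(P,Q):\ \mathsf{dl}_K(P,Q)\le t,\ (X,f)\text{ satisfies Assumption 2.1 with }L=1\big\}.$$

A bound (1.3) with one constant for all $P$, $Q$ and all such costs would mean that $\sup_N\omega_N(t)\le Ct$.

## 3 Stability of the ambiguity set

### 3.1 Caps of the support set

For a unit vector $u$, define the affine function $\phi_u(\xi):=\max_{z\in\Xi}\langle u,z-\xi\rangle$. For $\xi\in\Xi$, the distance to the boundary is $d(\xi):=\min_u\phi_u(\xi)$. This function is concave and 1-Lipschitz. The minimal width of $\Xi$ is $w:=\min_u\max_{\xi\in\Xi}\phi_u(\xi)$. Put

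$$C(u,h):=\{\xi\in\Xi:\phi_u(\xi)\le h\},\qquad \kappa(h):=\max_{\|u\|=1}\operatorname{diam}C(u,h),\qquad \psi(h):=\frac{\kappa(h)}h,$$

and $\psi(0):=\lim_{h\downarrow0}\psi(h)\in[1,\infty]$.

The function $\kappa$ plays the role of an inverse modulus of convexity. Part (ii) of the next lemma is a version for caps of the inequalities of Nordlander [10] and Figiel [5]. Balashov and Repovš [1] studied such moduli for general convex sets and used them to control intersections of set-valued mappings.

**Lemma 3.1**

*(i) $\kappa$ is nondecreasing, $\psi$ is nonincreasing, and $\psi\ge1$ on $(0,D]$. If $k=1$, then $\psi=1$ on $(0,D]$.*

*(ii) If $k\ge2$, then $\kappa(h)\ge\sqrt{Dh/8}$ for $0<h\le D$, and $\kappa(sh)\le4\sqrt s\,\kappa(h)$ for $h>0$ and $s\ge1$.*

*(iii) If $k\ge2$, $h>0$ and $d(\mu_P)\le h$, then $(\operatorname{tr}\Sigma_P)^{1/2}\le6\kappa(h)$.*

**Proof.** Part (i). For $s\ge1$, the homothety of ratio $1/s$ centered at a point of $C(u,0)$ maps $C(u,sh)$ into $C(u,h)$. Thus $\psi$ is nonincreasing. Since $\kappa(D)=D$, we get $\psi\ge1$ on $(0,D]$. The other assertions are immediate.

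Part (ii). Let $H>0$ and $y,z\in C(u,H)$, and let $e^\perp$ be the component of $z-y$ orthogonal to $u$. We claim that

$$\kappa(32H\tau^2)\ge2\tau\|e^\perp\|\quad\text{for }0<\tau\le1/4. \tag{3.1}$$

For $\alpha\in[0,1]$, let $F(\alpha)$ be the largest number such that $b(\alpha):=y+\alpha(z-y)+F(\alpha)u$ lies in $\Xi$. Then $F$ is concave, $0\le F\le H$, and $b(\alpha)$ is a boundary point.

The function $F(\alpha)+16H(\alpha-\frac12)^2$ is continuous on $[\frac14,\frac34]$. It is at most $H$ at $\frac12$ and at least $H$ outside $(\frac14,\frac34)$. It therefore attains its minimum over $[0,1]$ at some $\alpha_0\in[\frac14,\frac34]$, and so

$$0\le\eta:=2F(\alpha_0)-F(\alpha_0+\tau)-F(\alpha_0-\tau)\le32H\tau^2.$$

Choose a unit vector $v$ with $\phi_v(b(\alpha_0))=0$. Since $b(\alpha_0+\tau)+b(\alpha_0-\tau)=2b(\alpha_0)-\eta u$, the two nonnegative numbers $\phi_v(b(\alpha_0\pm\tau))$ sum to at most $\eta$. Both points $b(\alpha_0\pm\tau)$ thus lie in $C(v,32H\tau^2)$. Their distance is at least $2\tau\|e^\perp\|$, which proves (3.1).

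For the first inequality, apply (3.1) with $\|z-y\|=D$, $u\perp z-y$, $H=D$ and $\tau=\sqrt{h/(32D)}$.

For the second, we may assume $h\le D$. Put $H=sh$. If $\kappa(H)\le2H$, then $\kappa(H)^2\le2shD\le16s\,\kappa(h)^2$. Otherwise choose $u$ and $y,z\in C(u,H)$ with $\|z-y\|=\kappa(H)$. Then $|\langle u,z-y\rangle|\le H<\kappa(H)/2$, so $\|e^\perp\|\ge\frac{\sqrt3}2\kappa(H)$. Now (3.1) with $\tau=(32s)^{-1/2}$ gives $\kappa(H)\le\sqrt{32s/3}\,\kappa(h)$.

Part (iii). Choose $u$ with $\phi_u(\mu_P)=d(\mu_P)$, and let $y\in C(u,0)$. By (i) and (ii), every $\xi\in\Xi$ satisfies

$$\|\xi-y\|^2\le\kappa(\phi_u(\xi))^2\le16\kappa(h)^2\big(1+\phi_u(\xi)/h\big).$$

Taking expectations gives $\operatorname{tr}\Sigma_P\le\mathbb E_P\|\xi-y\|^2\le32\kappa(h)^2$. ■

### 3.2 Stability without the Slater condition

When there is no support constraint, two moment sets can be matched by an affine map, as in the work of Gelbrich [6]. Such a map may carry mass out of $\Xi$. Projecting back does not help, because it can destroy both constraints in (1.2). The next lemma returns the mass to $\Xi$ while preserving them.

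**Lemma 3.2** *Let $K$ be a closed convex set containing the ball of radius $\delta>0$ about the origin. Let $W,V$ be square integrable random vectors with $W-V\in K$ almost surely. Then there are a $K$-valued random vector $W'$ and a number $c\in(0,1]$ such that*

$$\mathbb EW'=c\,\mathbb EW,\qquad \mathbb E[W'W'^T]\preceq\mathbb E[WW^T],\qquad \mathbb E\|W-W'\|\le\frac{3\|V\|_2\|W\|_2}{\delta}.$$

**Proof.** Put $r:=\|V\|/\delta$, $\eta:=\|r\|_2$ and

$$U:=\frac W{1+r},\qquad W':=\frac{U+\mathbb E[rU]}{1+\eta}.$$

We have $W\in K+rK=(1+r)K$, so $U\in K$. Next, $\mathbb E[rU]\in(\mathbb Er)K\subset\eta K$, so $W'\in K$. Moreover $\mathbb EW'=\mathbb EW/(1+\eta)$.

For every vector $a$, the Cauchy–Schwarz inequality gives $|a^T\mathbb E[rU]|\le\eta\|a^TU\|_2$. Hence $\|a^TW'\|_2\le\|a^TU\|_2\le\|a^TW\|_2$, which is the matrix inequality. Finally,

$$W-W'=rU+\frac{\eta U-\mathbb E[rU]}{1+\eta},$$

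so $\mathbb E\|W-W'\|\le3\eta\|U\|_2\le3\eta\|W\|_2$. ■

**Proposition 3.1** *Let $(\xi,\tilde\xi)$ be a coupling of $P,Q\in\mathscr P(\Xi)$ with $\Delta:=\|\xi-\tilde\xi\|_2>0$. Then*

$$\mathbb H(\mathcal P(P),\mathcal P(Q))\le38(1+\gamma_2)\,\Delta\,\psi\big(\max\{\Delta,d(\mu_P)\}\big).$$

In particular, the distance is always at most $38(1+\gamma_2)\kappa(\Delta)$. It is of order at most $\Delta$ when $\mu_P$ is an interior point, however singular $\Sigma_P$ may be.

**Proof.** Write $\mu=\mu_P$, $\nu=\mu_Q$, $\Gamma=\sqrt{1+\gamma_2}$ and $h=\max\{\Delta,d(\nu)\}$. Let the law of $Z$ belong to $\mathcal P(P)$. We construct $Z'$ with law in $\mathcal P(Q)$ such that

$$\mathbb E\|Z-Z'\|\le19\Gamma^2\Delta\,\psi(h). \tag{3.2}$$

This suffices. Indeed, $h':=\max\{\Delta,d(\mu)\}\le2h$, so $\psi(h)\le\psi(h'/2)\le2\psi(h')$. Exchanging $P$ and $Q$ in (3.2) bounds the opposite deviation.

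*Case $k\ge2$.* Project each component of $\tilde\xi-\nu$ orthogonally in $L^2$ onto the span of the components of $\xi-\mu$. Write the result as $T(\xi-\mu)$, where $T$ is a matrix. Then $(T-I)(\xi-\mu)$ is the projection of $(\tilde\xi-\nu)-(\xi-\mu)$. Since projections are contractions,

$$T\Sigma_PT^T\preceq\Sigma_Q,\qquad \operatorname{tr}\big((T-I)\Sigma_P(T-I)^T\big)\le\Delta^2-\|\mu-\nu\|^2.$$

Put $W:=T(Z-\mu)$ and $V:=\nu+W-Z=\nu-\mu+(T-I)(Z-\mu)$. The constraints on $Z$ give

$$(\mathbb EW)(\mathbb EW)^T\preceq\gamma_1\Sigma_Q,\qquad \mathbb E[WW^T]\preceq\gamma_2\Sigma_Q, \tag{3.3}$$

and

$$\|V\|_2\le\|\mu-\nu\|+\sqrt{\gamma_2}\,\big(\Delta^2-\|\mu-\nu\|^2\big)^{1/2}\le\Gamma\Delta.$$

By (3.3) and Lemma 3.1 (iii), $\|W\|_2\le6\Gamma\kappa(h)$.

If $d(\nu)<\Delta$, take $Z'=\nu$. Then $h=\Delta$ and $\mathbb E\|Z-Z'\|\le\|V\|_2+\|W\|_2\le\Gamma\Delta+6\Gamma\Delta\psi(h)$.

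If $d(\nu)\ge\Delta$, apply Lemma 3.2 with $K=\Xi-\nu$ and $\delta=d(\nu)=h$, and take $Z'=\nu+W'$. Its law belongs to $\mathcal P(Q)$ by (3.3), and $\mathbb E\|Z-Z'\|\le\Gamma\Delta+18\Gamma^2\Delta\psi(h)$.

Since $\psi(h)\ge1$, (3.2) holds in both situations.

*Case $k=1$.* Let $\Xi=[\alpha,\beta]$. After a reflection we may assume $\nu\ge\mu$. The standard deviations satisfy $|\sigma_P-\sigma_Q|\le\Delta$. Put $\theta=\min\{1,\sigma_Q/\sigma_P\}$, with $\theta=1$ if $\sigma_P=0$.

The variable $Z_1:=\nu+\theta(Z-\mu)$ satisfies both moment constraints of $\mathcal P(Q)$. It also satisfies $\alpha\le Z_1\le\beta+\Delta$ and $\mathbb E|Z-Z_1|\le(1+\sqrt{\gamma_2})\Delta$. Put

$$Z_2:=\min\{Z_1,\beta\},\qquad Z':=Z_2+s(\nu-Z_2)_+,$$

where $s\in[0,1]$ is the smallest number for which $\mathbb EZ'\ge\min\{\mathbb EZ_1,\nu\}$. Such a number exists, because $s=1$ satisfies this inequality.

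Then $Z'\in\Xi$, $|Z'-\nu|\le|Z_1-\nu|$ and $\min\{\mathbb EZ_1,\nu\}\le\mathbb EZ'\le\mathbb EZ_1$. So the law of $Z'$ belongs to $\mathcal P(Q)$. Furthermore, $\mathbb E|Z'-Z_2|\le\mathbb E(Z_1-Z_2)\le\Delta$. Hence $\mathbb E|Z-Z'|\le(3+\sqrt{\gamma_2})\Delta$, which implies (3.2). ■

For a nonsingular covariance matrix, the mean-square distance can be replaced by the Kantorovich distance. The next estimate is an explicit error bound in the spirit of Robinson [11] and Zhang et al. [16]. It includes the case $\gamma_1=0$, in which the Slater condition fails.

**Proposition 3.2** *If $\Sigma_P\succeq\lambda I$ with $\lambda>0$, then every $Q\in\mathscr P(\Xi)$ satisfies*

$$\mathbb H(\mathcal P(P),\mathcal P(Q))\le\frac{4D^2}\lambda\,\mathsf{dl}_K(P,Q).$$

**Proof.** Let $t=\mathsf{dl}_K(P,Q)>0$ and $\beta=4Dt/\lambda$. We may assume $\beta<1$, since $\mathbb H\le D$. For an optimal coupling $(\xi,\tilde\xi)$ and a unit vector $a$,

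$$|a^T(\Sigma_P-\Sigma_Q)a|=\big|\mathbb E\big[a^T(\xi-\tilde\xi)\;a^T(\xi-\mu_P+\tilde\xi-\mu_Q)\big]\big|\le2Dt. \tag{3.4}$$

Thus both matrices dominate $\frac\lambda2I$. The rest of the argument uses only this fact and (3.4), so it is symmetric in $P$ and $Q$.

We have $\Sigma_Q\succeq(1-\beta)\Sigma_P$. For every unit vector $u$, we also have $\lambda/2\le\mathbb E_P[\phi_u(\xi)^2]\le D\phi_u(\mu_P)$. Hence $d(\mu_P)\ge\lambda/(2D)\ge t/\beta$, and the point $z:=\mu_P+(\mu_Q-\mu_P)/\beta$ belongs to $\Xi$.

Given $Z$ with law in $\mathcal P(P)$, put $Z':=(1-\beta)Z+\beta z\in\Xi$. Then $Z'-\mu_Q=(1-\beta)(Z-\mu_P)$, so the law of $Z'$ belongs to $\mathcal P(Q)$. Finally, $\|Z-Z'\|\le\beta D$. ■

## 4 Statistical robustness of problem (1.1)

### 4.1 The sharp modulus

Put $\epsilon_N(t):=\min\{\sqrt N\,t,\sqrt{Dt}\}$ and $g:=\min\{1,\gamma_2\}$.

**Theorem 4.1 (Sharp quantitative statistical robustness of model (1.1))** *Let $0<t\le D$.*

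*(i) Let $N\ge1$, and let $\xi^1,\dots,\xi^N,\tilde\xi^1,\dots,\tilde\xi^N$ be $\Xi$-valued random vectors with an arbitrary joint law such that $\frac1N\sum_i\mathbb E\|\xi^i-\tilde\xi^i\|\le t$. Then*

$$\mathbb E\big|\hat\vartheta_N(\xi^1,\dots,\xi^N)-\hat\vartheta_N(\tilde\xi^1,\dots,\tilde\xi^N)\big|\le76(1+\gamma_2)L\,\kappa(\epsilon_N(t)).$$

*(ii) For every $N\ge3$,*

$$2^{-17}g\,\frac wD\,\kappa(\epsilon_N(t))\ \le\ \omega_N(t)\ \le\ 76(1+\gamma_2)\,\kappa(\epsilon_N(t)).$$

The lower bound uses convex costs that do not depend on $x$, and distributions with at most three atoms. Its main step places the true distribution on a chord that leaves $\Xi$ inside a long cap. A small contamination then allows the worst-case distribution to travel further along the cap.

**Proof.** Part (i). Put

$$\bar t:=\frac1N\sum_{i=1}^N\|\xi^i-\tilde\xi^i\|,\qquad \Delta^2:=\frac1N\sum_{i=1}^N\|\xi^i-\tilde\xi^i\|^2. \tag{4.1}$$

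Then $\Delta\le\sqrt N\,\bar t$ and $\Delta^2\le D\bar t$, so $\mathbb E\Delta\le\epsilon:=\epsilon_N(t)$. Apply (2.1) and Proposition 3.1 to the two empirical distributions. The difference of the estimators is at most

$$38(1+\gamma_2)L\,\kappa(\Delta)\le38(1+\gamma_2)L\,\kappa(\epsilon)(1+\Delta/\epsilon),$$

by Lemma 3.1 (i). It remains to take expectations.

Part (ii). The upper bound follows from (i) and (2.2). For the lower bound, put

$$p:=\max\{t/D,\,1/N\},\qquad\theta:=t/(pD),\qquad h:=w\epsilon/D.$$

Then $p,\theta\in(0,1]$, $\epsilon=\theta D\sqrt p$ and $h=w\theta\sqrt p\le w$. Since $\kappa(h)\ge(w/D)\kappa(\epsilon)$, it is enough to prove that $\omega_N(t)\ge2^{-17}g\,\kappa(h)$.

*Step 1: an estimate for frequencies.* Draw $N$ independent labels from $\{1,2,3\}$ with probabilities $\frac12$, $\frac12-\frac p4$ and $\frac p4$. Let $\pi_1,\pi_2,\pi_3$ be their relative frequencies, and put

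$$\Theta:=\pi_1\pi_2\min\{1,\pi_3/p\}.$$

Let $Y=B/(Np)$, where $B$ is binomial with parameters $N-2$ and $p/4$. Then $\mathbb EY=\frac{N-2}{4N}\in[\frac1{12},\frac14]$. Since $Np\ge1$, we have $\mathbb EY^2\le(\mathbb EY)^2+\mathbb EY\le2\mathbb EY$. The inequality $\min\{1,Y\}\ge Y-Y^2/4$ now gives $\mathbb E\min\{1,Y\}\ge1/24$.

Expanding $\pi_1\pi_2$ as a sum over ordered pairs of observations, we obtain

$$\mathbb E\Theta=\frac{N-1}N\cdot\frac12\Big(\frac12-\frac p4\Big)\,\mathbb E\min\{1,Y\}\ge\frac1{288}. \tag{4.2}$$

*Step 2: the case $\kappa(h)<6\epsilon$.* Let $z_0$ be the midpoint of a diameter of $\Xi$, and let $v$ be a unit vector along this diameter. Take $P=\delta_{z_0}$ and $f(\xi)=\|\xi-z_0\|$, so that $\vartheta(P_N)=0$. Define $Q$ by placing labels 1 and 2 at $z_0$ and label 3 at $z_0+\theta Dv/4$. Then $\mathsf{dl}_K(P,Q)\le t$.

Let $\nu$ be the mean of $Q_N$. Its covariance matrix is $\sigma^2vv^T$, where

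$$\sigma=\tfrac14\theta D\sqrt{\pi_3(1-\pi_3)}\le D/8.$$

Since $\sqrt{\pi_3}\ge\sqrt p\min\{1,\pi_3/p\}$ and $\sqrt{1-\pi_3}\ge\pi_1+\pi_2\ge4\pi_1\pi_2$, we have $\sigma\ge\epsilon\Theta$. The points $\nu\pm g\sigma v$ lie on the diameter, and the uniform distribution on them belongs to $\mathcal P(Q_N)$. Hence $\vartheta(Q_N)\ge g\epsilon\Theta$. By (2.2) and (4.2),

$$\omega_N(t)\ge g\epsilon/288\ge g\,\kappa(h)/1728.$$

*Step 3: the construction when $\kappa(h)\ge6\epsilon$.* Take a cap $C(u,h)$ of diameter $\kappa(h)$, and a point $y\in C(u,0)$. Since $h>0$, interior points of $\Xi$ are dense in this cap. So the cap contains an interior point $z$ of $\Xi$ with

$$e:=z-y,\qquad\ell:=\|e\|\ge\kappa(h)/3\ge2\epsilon.$$

The point $\bar z:=y+e/2$ is interior to $\Xi$, and $\phi_u(\bar z)\le h/2$. Choose $z_1\in\Xi$ with $\phi_u(z_1)\ge w$. Let $a$ be the boundary point at which the ray from $z_1$ through $\bar z$ leaves $\Xi$. Write $\bar z=(1-\beta)a+\beta z_1$ with $\beta\in(0,1)$. Applying $\phi_u$ gives $\beta\le h/(2w)=\theta\sqrt p/2$. Therefore

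$$o:=a-\bar z=\beta(a-z_1)\quad\text{satisfies}\quad\|o\|\le\epsilon/2\le\ell/4.$$

Define four more points of $\Xi$:

$$b:=y+\frac e4,\qquad c':=\frac{y+a}2,\qquad c:=\frac{z+a}2,\qquad q:=a+\theta(z_1-a).$$

The point $b$ is interior to $\Xi$. Direct computation gives

$$\tfrac34c'+\tfrac14c=\tfrac12(a+b),\qquad c-c'=\tfrac12e,\qquad\tfrac14e=(a-b)-\tfrac\beta\theta(a-q). \tag{4.3}$$

Take $P=\frac12(\delta_a+\delta_b)$, and define $Q$ by placing labels 1, 2, 3 at $b,a,q$ respectively. Then $\mathsf{dl}_K(P,Q)\le p\theta D/4\le t$. Take the cost $f(\xi)=\langle\xi-a,e/\ell\rangle_+$.

*Step 4: comparison of the values.* By the second constraint in (1.2), every member of $\mathcal P(P_N)$ is supported on the line through $a$ and $b$. Since $b$ is interior and $a$ is a boundary point, this line meets $\Xi$ only within the ray from $a$ through $b$. On this ray $f=0$, because $\langle b-a,e/\ell\rangle\le-\ell/4+\|o\|\le0$. Thus $\vartheta(P_N)=0$.

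Let $\nu$ and $S$ be the mean and covariance matrix of $Q_N$. A distribution with weights $\pi_i$ at points $x_i$ has covariance $\sum_{i<j}\pi_i\pi_j(x_i-x_j)(x_i-x_j)^T$. Together with (4.3) and $(\beta/\theta)^2\le p$, this gives

$$S\succeq\Theta\big[(a-b)(a-b)^T+p\,(a-q)(a-q)^T\big]\succeq\frac\Theta{32}\,ee^T.$$

Put

$$R_0:=Q_N+\frac\Theta2\Big(\frac34\delta_{c'}+\frac14\delta_c-\frac12\delta_a-\frac12\delta_b\Big).$$

This is a probability measure because $\Theta\le\min\{\pi_1,\pi_2\}$. By (4.3), it has mean $\nu$ and

$$\Sigma_{R_0}\preceq S+\frac\Theta2\cdot\frac3{64}\,ee^T\preceq2S.$$

Hence $R:=\frac g2R_0+(1-\frac g2)\delta_\nu$ belongs to $\mathcal P(Q_N)$. It gives mass at least $g\Theta/16$ to $c$, and $f(c)\ge\langle e/4-o/2,e/\ell\rangle\ge\ell/8$. By (2.2) and (4.2),

$$\omega_N(t)\ge\frac{g\,\ell}{128\cdot288}\ge2^{-17}g\,\kappa(h).\qquad■$$

**Corollary 4.1** *Let $N\ge3$ and $0<t\le D$, and let $\asymp$ denote equality up to factors depending only on $\gamma_2$.*

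*(i) If $\Xi$ is strictly convex, then $\sup_N\omega_N(t)\to0$ as $t\to0$. Otherwise $\omega_N(t)$ is bounded below by a positive constant independent of $N$ and $t$.*

*(ii) If $k=1$, then $\omega_N(t)\asymp\min\{\sqrt N\,t,\sqrt{Dt}\}$.*

*(iii) If $\Xi$ is the Euclidean unit ball and $k\ge2$, then $\omega_N(t)\asymp\min\{N^{1/4}t^{1/2},t^{1/4}\}$. No support of dimension $k\ge2$ gives a smaller order in $N$ and $t$.*

**Proof.** By compactness, $\kappa(h)\downarrow\kappa(0)$ as $h\downarrow0$. Also, $\kappa(0)=0$ exactly when the boundary of $\Xi$ contains no segment. This gives (i). In (ii) and for the ball we have $w=D$. For $0<h\le D$, an interval has $\kappa(h)=h$, and the unit ball has $\sqrt h\le\kappa(h)\le\sqrt{8h}$. The last assertion follows from Lemma 3.1 (ii). ■

### 4.2 Lipschitz bounds at the true distribution

By Corollary 4.1, no support set admits (1.3) with one constant for all $P$, $Q$ and all 1-Lipschitz costs. We now fix $P$ and leave $Q$ unrestricted. For $m\in\mathbb N$ and independent $\xi^1,\dots,\xi^m\sim P$, put

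$$J_m(P):=\mathbb E\,\psi\big(d(\xi^1)+\dots+d(\xi^m)\big).$$

**Theorem 4.2 (Lipschitz statistical robustness of model (1.1))** *Let $\lambda$ be the smallest eigenvalue of $\Sigma_P$.*

*(i) If $\lambda>0$, then for all $Q\in\mathscr P(\Xi)$ and $N\in\mathbb N$,*

$$\rho_N(P,Q)\le\frac{32LD^2}\lambda\,\mathsf{dl}_K(P,Q)+kLD\,e^{-N\lambda/(16D^2)}.$$

*(ii) If $\lambda>0$ and $J_m(P)<\infty$, then there is a constant $C$, depending only on $k,D,\gamma_2,\lambda,m$ and $J_m(P)$, such that*

$$\rho_N(P,Q)\le CL\,\mathsf{dl}_K(P,Q)$$

*for all $Q\in\mathscr P(\Xi)$ and all $N>m$, and also for $N=1$.*

*(iii) If $\lambda=0$ and $\gamma_1>0$, then there are a 1-Lipschitz cost, a constant $c>0$ and distributions $Q^p\ne P$, $p\in(0,1)$, such that $\mathsf{dl}_K(P,Q^p)\le pD$ and*

$$\liminf_{N\to\infty}\rho_N(P,Q^p)\ge c\sqrt p.$$

The hypotheses of (ii) hold in the following cases.

- If $k=1$, then $J_1(P)=1$. So (1.3) holds for all $N$ at every $P$ that is not a Dirac measure.
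- If $\lambda>0$ and $\mathbb E_P[1/d(\xi)]<\infty$, then $J_1(P)<\infty$, because $\psi(h)\le D/h$. Again (1.3) holds for all $N$.
- If $P$ has a bounded density, then $\lambda>0$ and $P(d(\xi)\le s)=O(s)$. Hence $d(\xi^1)+d(\xi^2)\le s$ has probability $O(s^2)$, and $J_2(P)<\infty$. So (1.3) holds for all $N\ge3$ on every support, including polytopes.

The proof uses the matrix Chernoff inequality [13, Theorem 1.1 and Remark 5.3]. Let $A_j$ be independent random $k\times k$ matrices with $0\preceq A_j\preceq rI$, and let $M$ be the smallest eigenvalue of $\sum_j\mathbb EA_j$. The inequality states that $\sum_jA_j\succeq\frac M2I$ with probability at least $1-ke^{-M/(8r)}$.

**Proof.** For $N=1$ we have $\mathcal P(P_1)=\{\delta_{\xi^1}\}$, so $\rho_1(P,Q)\le L\,\mathsf{dl}_K(P,Q)$. This settles $N=1$ in (i) and (ii), since $\lambda\le D^2$.

For $N\ge2$, use the coupling in (2.2). Let $t=\mathsf{dl}_K(P,Q)$, and define $\bar t$ and $\Delta$ by (4.1).

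Take any $n\ge N/4$ disjoint pairs $\{j,j'\}$ of indices, and put $A_j=\frac12(\xi^j-\xi^{j'})(\xi^j-\xi^{j'})^T$. Then

$$\mathbb EA_j=\Sigma_P,\qquad A_j\preceq\tfrac12D^2I,\qquad\sum_jA_j\preceq N\Sigma_{P_N}.$$

The Chernoff inequality gives an event $G$, determined by the paired observations, such that

$$\mathbb P(G^c)\le ke^{-N\lambda/(16D^2)}\qquad\text{and}\qquad\Sigma_{P_N}\succeq\tfrac\lambda8I\ \text{ on }G.$$

By (2.1) and Proposition 3.2,

$$|\vartheta(P_N)-\vartheta(Q_N)|\le\frac{32LD^2}\lambda\,\bar t\quad\text{on }G. \tag{4.4}$$

Part (i). Take $n=\lfloor N/2\rfloor$. Use (4.4) on $G$ and the bound $LD$ on $G^c$.

Part (ii). Let $N>m$. By (2.1) and Proposition 3.1, and since $\Delta\le\sqrt N\,\bar t$, we have $|\vartheta(P_N)-\vartheta(Q_N)|\le L\Lambda\bar t$, where

$$\Lambda:=\min\Big\{\frac{4D^2}{\lambda_{\min}(\Sigma_{P_N})},\ 38(1+\gamma_2)\sqrt N\,\psi\big(d(\mu_{P_N})\big)\Big\}$$

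and the first entry comes from Proposition 3.2. The variable $\Lambda$ is a symmetric function of the uncontaminated sample. Therefore

$$\mathbb E[\Lambda\bar t]=\mathbb E\big[\Lambda\|\xi^N-\tilde\xi^N\|\big].$$

We bound $\Lambda$ by a variable independent of $(\xi^N,\tilde\xi^N)$. Put $\Sigma_d:=d(\xi^1)+\dots+d(\xi^m)$. Concavity of $d$ gives $d(\mu_{P_N})\ge \Sigma_d/N$. By Lemma 3.1 (i), $\psi(d(\mu_{P_N}))\le N\psi(\Sigma_d)$, which is finite almost surely.

If $N\ge2m+4$, define $G$ using $\lfloor(N-m-1)/2\rfloor\ge N/4$ pairs among the indices $m+1,\dots,N-1$. Otherwise let $G=\emptyset$. In both cases

$$\Lambda\le\frac{32D^2}\lambda+38(1+\gamma_2)N^{3/2}\,\psi(\Sigma_d)\,\mathbf 1_{G^c}.$$

The variables $\Sigma_d$, $\mathbf 1_{G^c}$ and $(\xi^N,\tilde\xi^N)$ are independent. Hence (2.2) yields

$$\rho_N(P,Q)\le L\Big(\frac{32D^2}\lambda+38(1+\gamma_2)J_m(P)\,N^{3/2}\,\mathbb P(G^c)\Big)t.$$

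The factor $N^{3/2}\mathbb P(G^c)$ is bounded uniformly in $N$, in terms of $k,m,\lambda$ and $D$.

Part (iii). The distribution $P$ is concentrated on a hyperplane. Let $f$ be the distance to this hyperplane, so that $\vartheta(P_N)=0$ almost surely. Choose $q\in\Xi$ with $f(q)>0$, and put $Q^p=(1-p)P+p\delta_q$.

Let $Q_N$ be an empirical distribution drawn from $Q^p$. Let $\nu$ be its mean and $\pi$ the frequency of $q$. Then $\Sigma_{Q_N}\succeq\pi(q-\nu)(q-\nu)^T$. With $s:=\sqrt{\min\{1,\gamma_1,\gamma_2\}\,\pi}$, the Dirac measure at $(1-s)\nu+sq$ therefore belongs to $\mathcal P(Q_N)$.

The points $\nu$ and $q$ lie in the same closed half-space bounded by the hyperplane, so $\vartheta(Q_N)\ge sf(q)$. The assertion follows from (2.2), the law of large numbers and bounded convergence. ■

The next example shows that the remainder in (i) cannot be removed without a further condition.

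**Example 4.1** Let $\Xi=[0,1]^2$ and $f(\xi)=(\xi_1-\frac12)_+$. Let $P$ be uniform on

$$a=(\tfrac12,0),\qquad b=(\tfrac14,0),\qquad q=(\tfrac14,1),$$

so that $\Sigma_P\succ0$. Obtain $Q^\varepsilon$ by moving $b$ to $(\frac14,\varepsilon)$, and couple the samples accordingly. Fix $N\ge2$. There are three types of sample.

- If the sample omits $b$ or consists only of $b$, the two estimators agree.
- If it contains $b$ and $q$, its mean is interior. By Proposition 3.1, the difference of the estimators tends to zero with $\varepsilon$.
- If it contains $a$ and $b$ but not $q$, then $\mathcal P(P_N)$ contains a distribution with positive mass at $(1,0)$. Thus $\vartheta(P_N)>0$. But $\vartheta(Q_N)=0$, because the line through $a$ and $(\frac14,\varepsilon)$ meets $\Xi$ only where $\xi_1\le\frac12$.

By (2.2), $\liminf_{\varepsilon\downarrow0}\rho_N(P,Q^\varepsilon)>0$ for every $N\ge2$.

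**Remark 4.1** If $\gamma_1>0$ and $\gamma_2>1$, Theorem 4.2 (i) holds for every compact $\Xi$, convex or not, with $32$ replaced by $32c_\gamma$, where

$$c_\gamma:=\max\Big\{1+\frac1{\gamma_1},\ \frac{\gamma_2+1}{\gamma_2-1}\Big\}.$$

It suffices to prove Proposition 3.2 with the extra factor $c_\gamma$. We use Robinson's argument [11] with $Q$ as the strictly feasible point. Let $t=\mathsf{dl}_K(P,Q)$ and $\beta=4c_\gamma Dt/\lambda$, and assume $\beta<1$. By (3.4), both covariance matrices dominate $\frac\lambda2I$. For $R\in\mathcal P(P)$, a unit vector $a$ and $s^2=a^T\Sigma_Qa$, (3.4) and $\|\mu_P-\mu_Q\|\le t$ give

$$\langle a,\mu_R-\mu_Q\rangle^2\le\gamma_1s^2+2(1+\gamma_1)Dt,\qquad\mathbb E_R\langle a,\xi-\mu_Q\rangle^2\le\gamma_2s^2+2(1+\gamma_2)Dt.$$

Since $\beta s^2\ge2c_\gamma Dt$, the mixture $(1-\beta)R+\beta Q$ belongs to $\mathcal P(Q)$. Its distance from $R$ is at most $\beta D$. The opposite deviation is bounded in the same way.

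## 5 Concluding remarks

The worst-case robustness of the Delage–Ye optimal value is governed by the diameters of the caps of the support. A Lipschitz bound holds at nondegenerate true distributions that do not concentrate too strongly near the boundary. All our upper bounds pass through the Hausdorff distance between ambiguity sets. Up to a factor of two, they therefore also bound the expected loss of optimality when the decision computed from contaminated data is used in the uncontaminated problem.

Some questions remain. The two sides of Theorem 4.1 (ii) differ by the aspect ratio $D/w$, in addition to constants depending on $\gamma_2$, and we have not determined the exact dependence on this ratio. The condition $J_m(P)<\infty$ is sufficient in Theorem 4.2 (ii), but we do not claim that it is necessary. The sharp modulus for nonconvex supports is also open.
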